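# A parallel farthest-element method can fail to converge in norm from every non-solution starting point: linear examples in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hieu proved that their parallel farthest-element method, without the hybrid projection step, converges strongly if the solution set has an interior point. We show that without this assumption it can fail from *every* starting point other than the solution, even for bounded linear data in $\ell^2$. Given $\varepsilon\in(0,1)$ and an admissible constant step size, we construct two inverse strongly monotone operators and two firmly nonexpansive mappings for which the error never falls below $1-\varepsilon$ times its initial value. A second example, with two operators and one orthogonal projection, fails for all admissible parameter sequences. A third consists of just two averaged mappings, iterated without relaxation. In each case the iterates converge weakly. The constructions use operators that are not self-adjoint.

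## 1 Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $E$, and mappings $A_1,\dots,A_M:C\to E$ and $S_1,\dots,S_N:C\to C$. Write $F(S_j)$ for the fixed point set of $S_j$, and put
$$VI(A_i,C)=\{p\in C:\ \langle A_ip,y-p\rangle\ge0\ \ \forall y\in C\}.$$
To find a point of $F=\bigcap_iVI(A_i,C)\cap\bigcap_jF(S_j)$, Anh and Hieu [1, (4.2)] proposed a method whose Hilbert space form is
$$
\begin{cases}
y_n^i=P_C(x_n-\lambda_nA_ix_n), & i=1,\dots,M,\\
i_n\in\arg\max_i\|y_n^i-x_n\|, & \bar y_n=y_n^{i_n},\\
z_n^j=\alpha_nx_n+(1-\alpha_n)S_j\bar y_n, & j=1,\dots,N,\\
j_n\in\arg\max_j\|z_n^j-x_n\|, & x_{n+1}=P_Cz_n^{j_n}.
\end{cases}\tag{1.1}
$$
Each stage computes its candidates in parallel and retains the one farthest from $x_n$. The other methods of [1] also project $x_0$ onto a shrinking intersection of half-spaces. Method (1.1) avoids that work, but its convergence theorem has an extra hypothesis on $F$.

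**Theorem 1.1** ([1, Theorem 4.1], Hilbert space case). *Let each $A_i$ be $\alpha$-inverse strongly monotone, with $\|A_iy\|\le\|A_iy-A_ip\|$ for $y\in C$ and $p\in VI(A_i,C)$. Let each $S_j$ be closed and quasi-nonexpansive. Let $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $0<\inf\lambda_n\le\sup\lambda_n<\alpha/2$. If $F$ has nonempty interior, then $\{x_n\}$ converges strongly to a point of $F$.*

We ask how much of this survives without an interior point. The trivial obstruction $S_1=-I$ disappears for averaged mappings. For nonlinear averaged mappings, the examples of Genel and Lindenstrauss [6] and Hundal [8] show that strong convergence can fail from suitable starting points.

Linear data look more promising. The powers of one linear averaged mapping converge strongly [2]. Moreover, Borodin and Kopecká observed that Jones's theorem on greedy approximation covers the farthest-element rule for orthogonal projections.

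**Theorem 1.2** ([9], [3, Remark 1]). *Let $L_1,\dots,L_N$ be closed subspaces of $E$ with intersection $\{0\}$. If $x_{n+1}$ is a point farthest from $x_n$ among $P_{L_1}x_n,\dots,P_{L_N}x_n$, then $\|x_n\|\to0$ for every $x_0$.*

Extensions to convex sets are studied in [4]. When the order of projections is unrestricted, divergent products were found by Paszkiewicz [12] and by Kopecká and Müller [10]. The result closest to ours is due to Kopecká and Paszkiewicz.

**Theorem 1.3** ([11, Theorem 3.5]). *Every infinite-dimensional Hilbert space contains three closed subspaces such that, for each $x_0\ne0$, some sequence of successive projections of $x_0$ onto them does not converge in norm.*

There the order is chosen adversarially for each $x_0$. In (1.1) it is determined by the method, up to ties. We show that divergence from all nonzero points occurs nevertheless. Our examples have $C=E=\ell^2$, bounded linear data, $\alpha=1$ and $F=\{0\}$. Ties may be broken arbitrarily.

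- **Theorem 3.1** ($M=N=2$, a prescribed constant step, firmly nonexpansive $S_j$): $\|x_n\|\ge(1-\varepsilon)\|x_0\|$ for all $x_0$ and all $n$.
- **Theorem 3.2** ($M=2$, $N=1$, $S_1$ an orthogonal projection): one set of data fails for every $x_0\ne0$ and all parameters allowed in Theorem 1.1.
- **Theorem 4.1** ($M=1$, $A_1=0$, $N=2$, $\alpha_n=0$): the farthest-element iteration of two averaged mappings fails for every $x_0\ne0$.

The last result shows that Theorem 1.2 can fail at every nonzero point once the projections are replaced by two linear averaged mappings.

All three examples rest on one inequality, Lemma 2.3. It combines three known devices: isometries with orthogonal ranges as in Cuntz [5], a positive commutator as in Putnam [13], and a minimum of quadratic forms used as a Lyapunov function for a switched system, as in Geromel and Colaneri [7].

Section 2 proves this inequality. Section 3 contains the examples involving variational inequalities, and Section 4 the example with two mappings.

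## 2 Preliminaries

**Definition 2.1.** A bounded linear operator $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax,x\rangle\ge\alpha\|Ax\|^2$ for all $x$. A linear mapping $S$ is *firmly nonexpansive* if $I-S$ has this property with $\alpha=1$, and *$\frac23$-averaged* if $I-S$ has it with $\alpha=\frac34$.

Both kinds of mapping satisfy
$$\|Sx\|^2\le\|x\|^2-\tfrac12\|x-Sx\|^2.\tag{2.1}$$

By *linear data* we mean that $C=E$, the $A_i$ are linear and $1$-inverse strongly monotone, the $S_j$ are linear and satisfy (2.1), and $F=\{0\}$. Since $VI(A_i,E)=\ker A_i$, such data meet all the hypotheses of Theorem 1.1 on $A_i$ and $S_j$. We call the parameters *admissible* if
$$\alpha_n\in[0,1],\qquad\alpha_n\to0,\qquad0<\inf\lambda_n\le\sup\lambda_n\le1.$$
This includes the range in Theorem 1.1. The next two lemmas are standard; compare [2].

**Lemma 2.1.** *For linear data and admissible parameters, $\|x_n\|$ is nonincreasing, $A_ix_n\to0$ and $x_n-S_jx_n\to0$ for all $i,j$, and $x_n\rightharpoonup0$.*

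*Proof.* We have $\|\bar y_n\|^2\le\|x_n\|^2-\|x_n-\bar y_n\|^2$. By (2.1) and convexity,
$$\|x_{n+1}\|^2\le\|x_n\|^2-(1-\alpha_n)\big(\|x_n-\bar y_n\|^2+\tfrac12\|\bar y_n-S_{j_n}\bar y_n\|^2\big).$$
Hence $x_n-\bar y_n\to0$ and $x_n-S_{j_n}\bar y_n\to0$. The choice of $i_n$ and $j_n$ gives $A_ix_n\to0$ and $x_n-S_jx_n\to0$ for all $i,j$. So every weak cluster point lies in $F=\{0\}$. ∎

In particular, $\inf_n\|x_n\|>0$ implies that $\{x_n\}$ has no norm convergent subsequence.

**Lemma 2.2.** *If in addition $M=N=1$ and $\lambda_n\equiv\lambda$, then $\|x_n\|\to0$ for every $x_0$.*

*Proof.* Put $T=S_1(I-\lambda A_1)$. Then $x_n=W_nx_0$, where $W_n$ is a polynomial in $T$ and $\|W_n\|\le1$. By Lemma 2.1, $W_n(I-T)x=(I-T)W_nx\to0$ for every $x$. It remains to see that $I-T$ has dense range. If $x$ is orthogonal to this range, then $\|Tx\|\ge\|x\|$. This forces $A_1x=0$ and $S_1x=x$, so $x=0$. ∎

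We now describe the basic operators. For $i\in\{1,2\}$ write $i'=3-i$, and let $\sigma_1=1$, $\sigma_2=-1$.

Let $\mathcal W$ be the set of finite words in the letters $1,2$, including the empty word. Let $\nu(\tau)$ be the number of maximal blocks of equal letters in $\tau$; for example, $\nu(11211)=3$. Let $X=\ell^2(\mathcal W;\mathbb C)$, with standard basis $\{e_\tau\}$, regarded as a real Hilbert space. Multiplication by the imaginary unit is an isometry $J$ with $J^*=-J$. Define complex-linear operators by
$$U_ie_\tau=e_{i\tau},\qquad\Omega_ie_\tau=2^{-\nu(i\tau)}e_\tau.$$
Each $U_i$ is an isometry, and $P_i=I-U_iU_i^*$ is the coordinate projection onto the words not beginning with $i$. Each $\Omega_i$ is positive and injective, has norm $\frac12$, and commutes with $U_i$, $U_i^*$ and $\Omega_{i'}$.

We have $\frac12\Omega_i\le\Omega_{i'}\le2\Omega_i$, and $\Omega_{i'}=\frac12\Omega_i$ on the words beginning with $i$. Therefore
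$$\|\Omega_{i'}u\|^2\le\tfrac14\|\Omega_iu\|^2+4\|P_i\Omega_iu\|^2.\tag{2.2}$$
Put
$$Y_i=I+\tfrac1{16}(U_i+U_i^*),\qquad R_i=\Omega_iY_i^{1/2},\qquad p_i(u)=\|R_iu\|,\qquad p=\min\{p_1,p_2\}.$$
The operator $R_i$ is positive, $p_i(u)\le\|u\|$, and
$$\tfrac78\|\Omega_iu\|^2\le p_i(u)^2\le\tfrac98\|\Omega_iu\|^2,\qquad\|(R_i-\Omega_i)u\|\le\tfrac18\|\Omega_iu\|.\tag{2.3}$$

Fix $\varepsilon\in(0,1)$ and set
$$\Psi(u)=\|u\|-\varepsilon p(u).$$
This function is $2$-Lipschitz, and $(1-\varepsilon)\|u\|\le\Psi(u)\le\|u\|$. Finally, for $\delta>0$ and real $m,k$, put
$$D=\delta\Omega_1,\qquad B_i(m,k)=\delta\Omega_i(U_i-U_i^*+mJ)+kD^2.$$
The first summand is skew-adjoint, so $\langle B_i(m,k)u,u\rangle=k\|Du\|^2$.

**Lemma 2.3.** *Let $|m|\le300$, $k\ge10^6$ and $k\delta\le10^{-4}\varepsilon$. For all $u\in X$, $i\in\{1,2\}$ and $h\in[0,1]$,*
$$\Psi\big(u-hB_i(m,k)u\big)\ge\Psi(u)-2\varepsilon\big(p_i(u)-p(u)\big).$$
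*In particular, the step does not decrease $\Psi$ if $p_i(u)\le p_{i'}(u)$.*

*Proof.* Assume $u\ne0$. Write
$$B=B_i(m,k),\quad Z=U_i-U_i^*+mJ,\quad v=u-hBu,\quad r=p_i(u),\quad d=r-p(u).$$
From $U_i^*U_i=I$ we get $Y_iZ-ZY_i=\frac18P_i$. Since $Z^*=-Z$, this gives
$$2\langle\Omega_i^2Y_iu,\Omega_iZu\rangle=\tfrac18\langle\Omega_i^3P_iu,u\rangle.$$
Let $b=\|\Omega_i\Omega_1u\|$. Both $\|\Omega_i^2u\|$ and $\|\Omega_1^2u\|$ are at most $2b$. Hence
$$\langle\Omega_i^2Y_iu,\Omega_1^2u\rangle\ge b^2-\tfrac18(2b)^2=\tfrac12b^2,\qquad p_i(Bu)^2\le\tfrac98(605\,\delta b)^2\le k\delta^2b^2.$$
Inserting these relations into $p_i(v)^2=r^2-2h\langle\Omega_i^2Y_iu,Bu\rangle+h^2p_i(Bu)^2$, we obtain
$$p_i(v)^2\le r^2-\frac{h\delta}8\langle\Omega_i^3P_iu,u\rangle.\tag{2.4}$$
The norm, in contrast, is lost only to second order in $\delta$. Indeed, $\|\Omega_1u\|^2\le5r^2$, so
$$\|v\|\ge\frac{\langle v,u\rangle}{\|u\|}\ge\|u\|-5hk\delta^2\frac{r^2}{\|u\|}.\tag{2.5}$$

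Suppose first that $p_{i'}(u)\ge0.9\,r$. By (2.2) and (2.3),
$$0.81\,r^2\le\tfrac9{28}r^2+\tfrac92\|P_i\Omega_iu\|^2,$$
so $\|P_i\Omega_iu\|\ge r/4$. Hölder's inequality gives $\|P_i\Omega_iu\|^3\le\langle\Omega_i^3P_iu,u\rangle\|u\|$. Thus (2.4) yields
$$p_i(v)\le r-\frac{h\delta}{1024}\,\frac{r^2}{\|u\|}.$$
Since $5k\delta\le\varepsilon/1024$, combining this with (2.5) gives
$$\Psi(v)\ge\|v\|-\varepsilon p_i(v)\ge\|u\|-\varepsilon r=\Psi(u)-\varepsilon d.$$

If instead $p_{i'}(u)<0.9\,r$, then $r<10d$. Now (2.5) and $r\le\|u\|$ give $\|v\|\ge\|u\|-\varepsilon d$, while (2.4) gives $p_i(v)\le r$. Therefore $\Psi(v)\ge\Psi(u)-2\varepsilon d$. ∎

## 3 Divergence analysis

Our task is to make the farthest-element rule select an index minimizing $p_i$. The spaces $X$, $X^2$ and $X^3$ are all isometric to real $\ell^2$.

The following conventions hold in this section and the next. We first fix a large $\kappa\ge10^6$, and then a sufficiently small $\delta$ with $3\kappa\delta\le10^{-4}\varepsilon$. The letter $K$ and the constants in $O(\cdot)$ are independent of $\kappa$, $\delta$ and the vectors involved. We write $o(t)$ for a quantity of norm at most $\eta t$, where $\eta\to0$ as $\delta\to0$ for fixed $\kappa$, uniformly in those vectors.

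**Theorem 3.1.** *Let $0<\varepsilon<1$ and $0<\lambda\le1$. On $C=E=\ell^2$ there are linear $1$-inverse strongly monotone operators $A_1,A_2$ and linear firmly nonexpansive mappings $S_1,S_2$, with $VI(A_i,E)=F(S_j)=\{0\}$ for all $i,j$, having the following property. Every sequence generated by (1.1) with $\lambda_n\equiv\lambda$ and $\alpha_n\in[0,1]$ satisfies*
$$\|x_n\|\ge(1-\varepsilon)\|x_0\|\qquad\text{for all }n.$$
*If $\alpha_n\to0$ and $x_0\ne0$, it converges weakly to $0$ but does not converge in norm.*

*Proof.* Take $E=X$, $B_i=B_i(40\sigma_i,\kappa)$ and $G_i=20\delta\lambda^{-1}R_{i'}$. For small $\delta$ define
$$A_i=G_i^2+\sigma_iJG_i(I-G_i^2)^{1/2},\qquad S_i=(I-B_i)(I-\lambda A_i)^{-1}.$$
In this proof the constants may depend on $\lambda$.

**Step 1.** *The data have the stated properties.*

The two summands of $A_i$ commute. The first is self-adjoint and the second is skew-adjoint. Hence
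$$\langle A_iu,u\rangle=\|A_iu\|^2=\|G_iu\|^2=400\,\delta^2\lambda^{-2}p_{i'}(u)^2.\tag{3.1}$$
So $A_i$ is injective and $1$-inverse strongly monotone.

For $y=(I-\lambda A_i)u$ we have $S_iy=u-B_iu$ and $y-S_iy=B_iu-\lambda A_iu$. Both $A_iu$ and $B_iu$ are $O(\|Du\|)$, so
$$\langle S_iy,y-S_iy\rangle=\kappa\|Du\|^2-\lambda\|A_iu\|^2-\|B_iu\|^2+\lambda\langle B_iu,A_iu\rangle\ge(\kappa-K)\|Du\|^2.$$
For $\kappa>K$, the mapping $S_i$ is firmly nonexpansive and $F(S_i)=\{0\}$.

**Step 2.** *If $x\ne0$ and $y=x-\lambda A_ix$, then $\|x-S_iy\|>\|x-S_{i'}y\|$.*

Put $a=\delta\|\Omega_ix\|>0$. Then $\|x-S_iy\|=\|B_ix\|\ge38a-o(a)$. We also have $\|S_{i'}-I\|=o(1)$ and $\lambda A_lx=20\delta\sigma_lJR_{l'}x+o(a)$ for $l=1,2$. Consequently
$$
\begin{aligned}
x-S_{i'}y&=B_{i'}x+\lambda S_{i'}(A_i-A_{i'})x\\
&=\delta(U_{i'}-U_{i'}^*)\Omega_{i'}x+20\delta\sigma_iJ(R_1+R_2-2\Omega_{i'})x+o(a).
\end{aligned}
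$$
The first term has norm at most $4a$. By (2.3) and $\|(\Omega_i-\Omega_{i'})x\|\le\|\Omega_ix\|$, the second has norm at most $20(1+\frac38)a$. Thus $\|x-S_{i'}y\|\le32a$ for small $\delta$.

**Step 3.** *The sequence $\Psi(x_n)$ is nondecreasing.*

By (3.1), the first stage of (1.1) selects an index with $p_{i_n}(x_n)=p(x_n)$. By Step 2, $j_n=i_n$ unless $x_n=0$ or $\alpha_n=1$. In all cases,
$$x_{n+1}=x_n-(1-\alpha_n)B_{i_n}x_n.$$
Lemma 2.3 gives $\|x_n\|\ge\Psi(x_n)\ge\Psi(x_0)\ge(1-\varepsilon)\|x_0\|$. The last assertion follows from Lemma 2.1. ∎

**Remark 3.1.** Keeping only one $A_i$ and one $S_j$ leaves $F$ unchanged. By Lemma 2.2, the method with $\alpha_n\to0$ then converges strongly from every point. The failure is therefore caused by the selection among the parallel candidates.

The mappings $S_j$ above depend on $\lambda$. The next example does not depend on the parameters.

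**Theorem 3.2.** *On $C=E=\ell^2$ there are injective linear $1$-inverse strongly monotone operators $A_1,A_2$ and an orthogonal projection $S_1$ with the following property. For all admissible parameters and every $x_0\ne0$, each sequence generated by (1.1) with $M=2$, $N=1$ converges weakly to $0$ and satisfies $\inf_n\|x_n\|>0$.*

*Proof.* Take $\varepsilon=\frac12$ and $B_i=B_i(0,\kappa)$. We have
$$\|B_iu\|\le(2+o(1))\delta\|\Omega_iu\|,\qquad5p_{i'}(u)\ge2.3\,\|\Omega_iu\|.$$
Hence $C_i=(25\delta^2R_{i'}^2-B_i^*B_i)^{1/2}$ is well defined, positive and injective. The operator
$$L=(I+2B_1^*+2B_2^*)^{-1}(C_1+C_2)$$
is also injective, and $\|L\|=o(1)$. On $E=X^2$ define
$$A_i(u,w)=\big(B_iu-\sigma_iLw,\ \tfrac12w+\sigma_iC_iu\big),\qquad S_1(u,w)=(u,0).$$

**Step 1.** *Each $A_i$ is injective and $1$-inverse strongly monotone.*

The vectors $B_iu$, $C_iu$ and $L^*u=(C_1+C_2)u-2L^*(B_1+B_2)u$ are all $O(\|Du\|)$. For $x=(u,w)$ it follows that
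$$\langle A_ix,x\rangle-\|A_ix\|^2\ge(\kappa-K)\|Du\|^2+\big(\tfrac14-o(1)\big)\|w\|^2-K\|Du\|\|w\|.$$
For large $\kappa$ and small $\delta$, the right side is positive whenever $x\ne0$.

**Step 2.** *Write $x_n=(u_n,w_n)$. For large $n$ we have $u_n\ne0$, and $t_n=\|w_n\|/\|u_n\|$ satisfies $\sum\sqrt{t_n}<\infty$.*

The definitions of $C_i$ and $L$ give
$$\|A_1x\|^2-\|A_2x\|^2=25\delta^2\big(p_2(u)^2-p_1(u)^2\big)+\langle Lw,u\rangle.$$
So the selected index $i=i_n$ satisfies
$$25\delta^2\big(p_i(u_n)^2-p_{i'}(u_n)^2\big)\le\sigma_i\langle Lw_n,u_n\rangle.\tag{3.2}$$
With $h_n=(1-\alpha_n)\lambda_n$, the iteration reads
$$u_{n+1}=u_n-h_nB_iu_n+h_n\sigma_iLw_n,\qquad w_{n+1}=\alpha_nw_n.\tag{3.3}$$
These two relations imply $\langle u_{n+1},u_n\rangle\ge(1-\kappa\delta^2-25\delta^2)\|u_n\|^2$. Hence $\|u_{n+1}\|\ge\frac12\|u_n\|$.

If $u_0=0$, then $w_0\ne0$. At the first index $m$ with $\alpha_m<1$ we then get $u_{m+1}=\pm h_mLw_0\ne0$. So in every case $u_n\ne0$ for large $n$. From then on $t_{n+1}\le2\alpha_nt_n$, and $\alpha_n\to0$ gives the summability.

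**Step 3.** *The norms stay away from zero.*

By (3.2), $p_{i_n}(u_n)-p(u_n)\le(5\delta)^{-1}\sqrt{\|L\|t_n}\,\|u_n\|$. Apply Lemma 2.3 to (3.3), using that $\Psi$ is Lipschitz and $\|u\|\le2\Psi(u)$. For a constant $c$ independent of $n$, and all large $n$,
$$\Psi(u_{n+1})\ge\big(1-c(\sqrt{t_n}+t_n)\big)\Psi(u_n).$$
Step 2 now gives $\liminf\Psi(u_n)>0$, and Lemma 2.1 completes the proof. ∎

## 4 The farthest-element iteration for two averaged mappings

With $M=1$, $A_1=0$ and $\alpha_n=0$, method (1.1) on $C=E$ becomes the iteration of Theorem 1.2:
$$x_{n+1}=S_{j_n}x_n,\qquad j_n\in\arg\max_j\|x_n-S_jx_n\|.\tag{4.1}$$
By Lemma 2.2, the number of mappings in the next theorem is the least possible.

**Theorem 4.1.** *On $\ell^2$ there are linear $\frac23$-averaged mappings $S_1,S_2$ with $F(S_1)=F(S_2)=\{0\}$ such that, for every $x_0\ne0$, each sequence generated by (4.1) converges weakly to $0$ and satisfies $\inf_n\|x_n\|>0$.*

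*Proof.* We arrange that every orbit eventually consists of blocks of steps $(S_2,S_1)$ and $(S_1,S_2,S_1)$. These blocks will carry out the two steps of Lemma 2.3.

Take $\varepsilon=\frac12$, $\gamma=10^5$, $B_1=B_1(10,2\kappa)$ and $B_2=B_2(300,3\kappa)$. For $u\in X$ write $a=\|Du\|$. Then $\|B_1u\|\le12a+o(a)$ and $\|B_2u\|\le604a+o(a)$, and the same bounds hold for the adjoints.

**Step 1.** *Construction of $S_1$.*

Put
$$T=(I-B_1)^{-1}(I-B_2)+\gamma^2D^2,\qquad Q=(I-B_1)T^{-1}.$$
Both operators are $I+o(1)$. Call an operator *negligible* if it has the form $DHD$ with $\|H\|\le K$. Each $B_i$ can be written both as $DH$ and as $H'D$ with $\|H\|,\|H'\|\le K$. The identities
$$I-T=(B_2-B_1)+B_1(I-B_1)^{-1}(B_2-B_1)-\gamma^2D^2,$$
$$I-Q=\big(B_1-(I-T)\big)\big(I+T^{-1}(I-T)\big)$$
therefore show that $I-T=B_2-B_1$ and $I-Q=2B_1-B_2$ up to negligible operators. Consequently, for $\Delta\in\{I-T,\,I-Q\}$,
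$$\|\Delta u\|\le700a,\qquad\|\Delta^*u\|\le700a,\qquad\langle\Delta u,u\rangle\ge(\kappa-K)a^2.\tag{4.2}$$

On $E=X^3$ define
$$S_1(u,w,g)=\big(T(\tilde u-\gamma Dw),\ w-\kappa D^2w+\gamma D\tilde u,\ 0\big),\qquad\tilde u=u+Dg.$$
Let $\Phi u=S_1(u,0,0)=(Tu,\gamma Du,0)$. Then
$$S_1\Phi u=\big(T(T-\gamma^2D^2)u,\ \gamma D(I+T-\kappa D^2)u,\ 0\big),\tag{4.3}$$
$$\Phi u-S_1\Phi u=\big((B_2-B_1)u,\ -\gamma Du,\ 0\big)+o(a).\tag{4.4}$$

**Step 2.** *Construction of $S_2$.*

Put $G=(I-Q)T$ and $\Lambda=(I+D^2)^{1/2}$. Consider the quadratic form
$$q(u)=\|\Phi u-S_1\Phi u\|^2-\gamma^2a^2-\|\Lambda^{-1}Gu\|^2+\delta^2\big(p_2(u)^2-p_1(u)^2\big).$$
Since $Gu=(2B_1-B_2)u+o(a)$, relation (4.4) gives
$$q(u)=2\langle B_1u,B_2u\rangle-3\|B_1u\|^2+\delta^2\big(p_2(u)^2-p_1(u)^2\big)+o(a^2).$$
Up to $o(a)$, the vector $B_1u$ is within $2a$ of $10JDu$, and $B_2u$ is within $4a$ of $300\delta J\Omega_2u$. Using $\frac12D\le\delta\Omega_2\le2D$, we find
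$$\langle B_1u,B_2u\rangle\ge(1500-1200-48-o(1))a^2.$$
With (2.3) and the bounds on $\|B_iu\|$, this yields $(8a)^2\le q(u)\le(121a)^2$.

Hence $q(u)=\|Vu\|^2$ for a positive operator $V$. Set $\Gamma=\Lambda^{-1}V-\Lambda^{-2}DG$. Completing the square gives
$$\|Gu+D\Gamma u\|^2+\|\Gamma u\|^2=\|\Lambda\Gamma u+\Lambda^{-1}DGu\|^2+\|\Lambda^{-1}Gu\|^2=q(u)+\|\Lambda^{-1}Gu\|^2.\tag{4.5}$$
The vector $(\Gamma-DT)u=Vu-Du+o(a)$ has norm between $6a$ and $125a$. Since $D$ has dense range, the equation $\gamma\Theta D=\Gamma-DT$ defines a bounded operator $\Theta$ with
$$6\|w\|\le\gamma\|\Theta w\|\le125\|w\|\qquad(w\in X).$$
Define
$$S_2(u,w,g)=\big(Qu-D\tilde g,\ 0,\ \tilde g\big),\qquad\tilde g=Du+\Theta w.$$

Then $\Phi u-S_2\Phi u=(Gu+D\Gamma u,\ \gamma Du,\ -\Gamma u)$. By (4.5) we obtain the exact identity
$$\|\Phi u-S_2\Phi u\|^2-\|\Phi u-S_1\Phi u\|^2=\delta^2\big(p_2(u)^2-p_1(u)^2\big).\tag{4.6}$$
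The definitions also give
$$S_1S_2(u,w,g)=\Phi Qu.\tag{4.7}$$
Together with (4.3), this implies
$$S_1S_2\Phi u=\Phi(u-B_1u),\qquad S_1S_2S_1\Phi u=\Phi(u-B_2u).\tag{4.8}$$

**Step 3.** *Both mappings are $\frac23$-averaged and fix only $0$.*

For $x=(u,w,g)$ we have
$$x-S_1x=\big((I-T)u-TDg+\gamma TDw,\ \ \kappa D^2w-\gamma Du-\gamma D^2g,\ \ g\big),\tag{4.9}$$
$$x-S_2x=\big((I-Q)u+D\tilde g,\ \ w,\ \ g-\tilde g\big).\tag{4.10}$$
Taking inner products with $x$ gives
$$
\begin{aligned}
\langle x-S_1x,x\rangle={}&\langle(I-T)u,u\rangle+\kappa\|Dw\|^2+\|g\|^2\\
&-\langle g,DT^*u\rangle-\gamma\langle Dg,Dw\rangle-\gamma\langle Dw,(I-T)^*u\rangle,\\
\langle x-S_2x,x\rangle={}&\langle(I-Q)u,u\rangle+\|w\|^2+\|g\|^2+\langle\tilde g,Du-g\rangle.
\end{aligned}
$$
For $j=1$ put $t^2=a^2+\|Dw\|^2$ and $b=\|g\|$. For $j=2$ put $t=a$ and $b^2=\|w\|^2+\|g\|^2$. By (4.2) and $\|\tilde g\|\le a+\|w\|/800$, in both cases
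$$\|x-S_jx\|\le1.01\,b+Kt,\qquad\langle x-S_jx,x\rangle\ge(\kappa-K)t^2+0.99\,b^2-Ktb.$$
For large $\kappa$ it follows that $\langle x-S_jx,x\rangle>\frac34\|x-S_jx\|^2$ whenever $x\ne0$.

**Step 4.** *An orbit with $x_0\ne0$ never reaches $0$.*

Since $Q$ and $\Theta$ are injective, $\ker S_2$ consists of the points $x=(0,0,g)$. At such a point with $g\ne0$, (4.9) gives
$$\|x-S_1x\|^2\ge\|TDg\|^2+\|g\|^2>\|x\|^2,$$
so $S_2$ is not selected.

If $S_1x=0$, then $\tilde u=\gamma Dw$ and $(I+(\gamma^2-\kappa)D^2)w=0$. For small $\delta$ this forces $x=(-Dg,0,g)$. At such a point with $g\ne0$, (4.10) gives
$$\|x-S_2x\|^2\ge\|g+D^2g\|^2\ge\|g\|^2+2\|Dg\|^2>\|x\|^2,$$
so $S_1$ is not selected.

**Step 5.** *If $x=(u,w,g)$ with $u\ne0$ and $\|w\|\le3\gamma a$, then $S_1$ is selected at $y=S_2x$.*

Here $y=(v,0,\tilde g)$ with $\|\tilde g\|\le376a$ and $v=u+O(a)$. Thus $\|Dv\|=a+o(a)$. By (4.2) and (4.10),
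$$\|y-S_2y\|\le(700+376+1)a+o(a).$$
The second component of $S_1y$ is $\gamma DQu$. Hence $\|y-S_1y\|\ge\gamma a-o(a)$, which is larger.

**Step 6.** *Every orbit with $x_0\ne0$ contains a point $\Phi u$ with $u\ne0$.*

Suppose that $S_1$ is always selected. Then $x_n=(u_n,w_n,0)$ for $n\ge1$. Put $s=\|x_1-x_2\|$, which is positive by Steps 3 and 4, and put $a=\|Du_1\|$. Since $S_1$ is nonexpansive,
$$\|w_n\|\le\|x_n-S_2x_n\|\le\|x_n-x_{n+1}\|\le s\qquad(n\ge1).$$
By (4.9), $s\le(700+\gamma)a+o(s)$, so $0<s\le2\gamma a$. For $1\le n\le5$ we have $\|u_n-u_1\|\le4s$, and therefore $w_{n+1}-w_n=\gamma Du_1+o(a)$. This leads to the contradiction
$$5\gamma a-o(a)\le\|w_6-w_1\|\le2s\le4\gamma a.$$

Thus $S_2$ is selected at some step. It cannot be selected three times in succession. Indeed, after its first use the second component is zero. If it is used again at that point, the first component is nonzero by Step 4, and then Step 5 makes $S_1$ the next choice.

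So some use of $S_2$ is followed by $S_1$. The claim follows from (4.7) and Step 4.

**Step 7.** *From $\Phi u$ with $u\ne0$, the orbit passes in two or three steps to $\Phi(u-B_iu)$, where $p_i(u)=p(u)$.*

The first components of $\Phi u$ and $S_1\Phi u$ are $u+O(a)$. Their second components have norms $\gamma a$ and $2\gamma a+o(a)$. Hence Step 5 applies to both points.

If $S_2$ is selected at $\Phi u$, then $p_1(u)\le p_2(u)$ by (4.6). The next choice is $S_1$, and by (4.8) the orbit reaches $\Phi(u-B_1u)$.

If $S_1$ is selected, then $p_2(u)\le p_1(u)$. At $y=S_1\Phi u$ we have
$$\|y-S_1y\|\le\|\Phi u-S_1\Phi u\|\le(\gamma+700)a<2\gamma a-o(a)\le\|y-S_2y\|.$$
The next two choices are therefore $S_2$ and $S_1$, and the orbit reaches $\Phi(u-B_2u)$.

By Steps 6 and 7 and Lemma 2.3, the orbit has a subsequence $\{\Phi v_k\}$ with $\Psi(v_{k+1})\ge\Psi(v_k)>0$. Hence
$$\|\Phi v_k\|\ge\|Tv_k\|\ge\tfrac12\|v_k\|\ge\tfrac12\Psi(v_0)>0.$$
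Lemma 2.1 completes the proof. ∎

**Remark 4.1.** In all three examples one may add an orthogonal summand on which $A_i=0$ and $S_j=I$. This does not affect the selections. Thus any closed subspace of infinite codimension in a separable Hilbert space can serve as $F$, and norm convergence then fails for every $x_0\notin F$.

## 5 Conclusions

Without the interior point assumption, Theorem 4.1 of [1] cannot be recovered for linear data by restricting the starting point, unless one starts at a solution. By Theorem 3.2, no choice of admissible parameters recovers it either. By contrast, the hybrid method of [1, Theorem 3.3], with a zero bifunction and step sizes in its stated range, converges strongly on all our examples.

Lemma 2.3 relies on a dominant skew-adjoint part. We leave open whether divergence from every non-solution point can occur when all the operators are self-adjoint.
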